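\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A lower bound on tractable concentration inequalities\\ for quadratic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider quadratic forms of i.i.d.\ centered subgaussian variables with variance
$\sigma^2$ and optimal variance proxy $\tau^2$. We show that every deviation bound
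given by a semidefinite program of polynomial size is too large by a factor of at
least $\tau^2/\sigma^2-\eps$, for some positive semidefinite matrices at high
confidence levels. This uses a recent theorem of Kothari and Lin and no complexity
assumption. Under the exponential time hypothesis, the same holds for all bounds
computable in polynomial time. Under a Bernstein moment assumption with constant
$K\ge\sqrt3\,\sigma$, the unavoidable factor has order $K^2/\sigma^2$, which is the
worst-case loss of Bellec's inequality.
\end{abstract}

\section{Tractable bounds on a quadratic form of subgaussian random variables}

In what follows, $\xi=(\xi_1,\dots,\xi_n)^\top$ has independent centered coordinates
with variance $\sigma^2>0$, and $A$ is an $n\times n$ positive semidefinite matrix with
operator norm $\|A\|$ and Frobenius norm $\hs A$. We study upper bounds on
\[
  \Delta_A=\xi^\top A\xi-\E[\xi^\top A\xi]
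\]
that hold with probability at least $1-e^{-x}$. For Gaussian coordinates, one such
bound is
\begin{equation}\label{eq:gauss}
  2\sigma^2\hs A\sqrt x+2\sigma^2\|A\|x,
\end{equation}
see \cite[Example 2.12]{BLM}. The Hanson--Wright inequality \cite{RV} covers all
subgaussian variables, with the $\psi_2$ norm in place of $\sigma$ in both terms.
Bellec \cite{Bellec} recovered a factor $\sigma$ in the first term under the following
condition.

\begin{assumption}[Bernstein condition]\label{h:bern}
For all $i$ and all integers $p\ge2$,
$\E\,\xi_i^{2p}\le\frac12\,p!\,\sigma^2K^{2(p-1)}$.
\end{assumption}

The condition is printed in \cite{Bellec} for $p\ge1$. We omit $p=1$, which would force
$\sigma=0$.

\begin{prop}[{\cite[Theorem 3 and Proposition 4]{Bellec}}]\label{prop:bellec}
Under Assumption~\ref{h:bern}, $\E e^{s\xi_i}\le e^{K^2s^2}$ for all real $s$, and with
probability at least $1-e^{-x}$,
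\begin{equation}\label{eq:bellec}
  \Delta_A\le 8\sqrt3\,K\sigma\hs A\sqrt x+256K^2\|A\|x .
\end{equation}
\end{prop}

The next result gives a small explicit constant in the second term.

\begin{prop}[Hsu, Kakade and Zhang \cite{HKZ}]\label{prop:hkz}
If $\E e^{s\xi_i}\le e^{\tau^2s^2/2}$ for all $i$ and $s$, then with probability at
least $1-e^{-x}$,
\begin{equation}\label{eq:hkz}
  \xi^\top A\xi\le\tau^2\big(\tr A+2\hs A\sqrt x+2\|A\|x\big).
\end{equation}
\end{prop}

In neither bound does the coefficient of $\|A\|x$ benefit from a small variance. The
same is true of the sparse Hanson--Wright inequality of Zhou \cite{Zhou}, which
improves the first term further. Other inequalities \cite{GLZ,HWZ,DHWZ} do have a term
linear in $x$ that shrinks with the variance, but they pay for it with higher powers of
$x$ multiplied by other norms of $A$. He, Wang and Zhu \cite[Section 2]{HWZ} ask whether
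some inequality for Bernoulli vectors is optimal at all levels of sparsity.

One example suffices to show that a given coefficient cannot be lowered. It does not
exclude a better formula, involving other norms, that is tight for every matrix. The
purpose of this note is to exclude all such formulas that are tractable.

Let $\mu$ be a centered law with variance $\sigma^2$, and assume that its optimal
variance proxy
\[
  \tau^2=\sup_{s\ne0}\frac{2\Lambda(s)}{s^2},\qquad\text{where }
  \Lambda(s)=\log\int e^{sz}\,d\mu(z),
\]
is finite. A real function $U(A,x)$, defined for positive semidefinite matrices of all
sizes and integers $x\ge1$, is a \emph{deviation bound for $\mu$} if
$\PP(\Delta_A>U(A,x))\le e^{-x}$ whenever the $\xi_i$ are i.i.d.\ with law $\mu$. The
function $U$ may be tailored to $\mu$.

A convex set has a \emph{lift of size $r$} if it is an affine image of an affine section
of the cone of $r\times r$ positive semidefinite matrices. The exponential time
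hypothesis (ETH) states that, for some $c>0$, 3-SAT with $m$ variables cannot be solved
in time $O(2^{cm})$.

\begin{assumption}[Tractability]\label{h:tract}
At least one of the following holds.
\begin{enumerate}[(i)]
\item For all $x\le n$, the epigraph $\{(A,v):A\succeq0,\ U(A,x)\le v\}$ over $n\times n$
matrices has a lift of size $\exp(O((\log n)^{1.1}))$. This includes every polynomial
size.
\item For rational $A$, the number $U(A,x)$ is rational and computable in polynomial
time, and ETH holds.
\end{enumerate}
\end{assumption}

\begin{example}
The trace, the operator and Frobenius norms, the largest entry, the largest $\ell_1$ or
$\ell_2$ norm of a row, and the norm $\|(|a_{ij}|)\|$ all have epigraphs with lifts of
polynomial size. This property is preserved by sums, maxima and infimal convolutions of
polynomially many such norms, with arbitrary positive coefficients depending on $x$, $n$
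and $\mu$; see \cite{BN}. All the resulting bounds satisfy (i), and they include
\eqref{eq:bellec} and \eqref{eq:hkz}. Case (ii) also covers bounds that are not convex
in $A$.
\end{example}

Our main result exhibits matrices for which the Gaussian bound \eqref{eq:gauss} is
essentially true, while $U$ is essentially no better than \eqref{eq:hkz}.

\begin{thm}\label{thm:main}
Let $\mu$ be as above and let $\eps\in(0,1)$. There is $\beta\in(0,1)$ such that the
following holds for every deviation bound $U$ for $\mu$ that satisfies
Assumption~\ref{h:tract}. For infinitely many $n$ there is an $n\times n$ matrix
$A\succeq0$, with $\|A\|=1$ and rank at most $\sqrt n$, such that at
$x=\lceil\beta n\rceil$,
\begin{equation}\label{eq:large}
  U(A,x)\ge(2-\eps)\,\tau^2x,
\end{equation}
although
\begin{equation}\label{eq:small}
  \PP\big(\zeta^\top A\zeta>(2+\eps)\,\sigma^2x'\big)\le e^{-x'}
  \qquad\text{for all }x'\in[\eps x,x/\eps].
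\end{equation}
Here $\zeta$ is any vector with independent centered coordinates such that
\begin{equation}\label{eq:zeta}
  \E\zeta_i^2\le\sigma^2,\qquad \E e^{s\zeta_i}\le e^{2\tau^2s^2}\quad(s\in\R).
\end{equation}
In particular, $\zeta$ may be i.i.d.\ with law $\mu$.
\end{thm}

Both constants $2$ are optimal. On these matrices the tractable bound \eqref{eq:hkz}
equals $(2+o(1))\tau^2x$, and the $(1-e^{-x})$-quantile for $N(0,\sigma^2)$ coordinates
is $(2+o(1))\sigma^2x$. For the Bernstein condition we obtain the following.

\begin{cor}\label{cor:bern}
Fix $0<\sigma<K$ and $\eps\in(0,1)$. Let $U$ satisfy Assumption~\ref{h:tract} and be a
deviation bound for every centered law of variance $\sigma^2$ that satisfies
Assumption~\ref{h:bern}. Then there are pairs $(A,x)$ with $A\ne0$ and $x$ arbitrarily
large such that
\[
  U(A,x)\ge(1-\eps)K^2\|A\|x,
\]
although every vector $\xi$ satisfying Assumption~\ref{h:bern} has
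$\Delta_A\le(2+\eps)\sigma^2\|A\|x$ with probability at least $1-e^{-x}$.
\end{cor}

If $K^2\ge3\sigma^2$, then $N(0,\sigma^2)$ satisfies Assumption~\ref{h:bern}. For this
law, \eqref{eq:gauss} is tight up to an absolute factor once $x$ exceeds an absolute
constant \cite{ZZ}. In that range, \eqref{eq:bellec} is therefore within a factor
$O(K^2/\sigma^2)$ of the best bound valid under Assumption~\ref{h:bern}, for every
$A\succeq0$. Corollary~\ref{cor:bern} says that no tractable inequality improves the
order of this factor, although it may well improve \eqref{eq:bellec} on particular
matrices.

For centered Bernoulli$(p)$ variables, $\tau^2/\sigma^2\sim1/(2p\log(1/p))$ as $p\to0$
\cite{KS}. So if optimality in the question of \cite{HWZ} means tightness for every
matrix up to absolute constants, the answer is negative under
Assumption~\ref{h:tract}.

The proportionality of $x$ and $n$ is not essential. Applying the theorem to
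$U(A\oplus0,x)$ gives examples with $x\asymp n^\alpha$, for any fixed rational
$\alpha\in(0,1)$. Also, the obstruction in case (i) is the size of the lift and not
convexity. Indeed, $\inf_v\{v+e^x\,\E(\Delta_A-v)_+\}$ is a convex deviation bound, and
it is at most $(2+O(\eps))\sigma^2x$ on the matrices of the theorem. To see this for
$\eps\le1/2$, take $v=(2+\eps)(1+\eps)\sigma^2x$ and integrate the tail, using
\eqref{eq:small} up to $8\tau^2x$ and \eqref{eq:hkz} beyond.

We know of no earlier lower bound of this kind for Hanson--Wright inequalities.
Bertsimas and Popescu \cite{BP} proved NP-hardness of exactly optimal moment
inequalities for vectors with dependent coordinates. Closer to our proof are hardness
results for finding concentrated vectors: sparse PCA \cite{CPR}, subspace distortion
\cite{Bha}, and above all the $2\to4$ norm, which Barak et al.\ \cite{BBHKSZ} showed to
be hard under ETH through tests of product states. Such tests were used for lower
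bounds on lifts in \cite{HNW,GHR}. We follow the same route, but a vector with a large
$\ell_4$ norm does not suffice for \eqref{eq:large}. The new step, in the proof of
Proposition~\ref{prop:constr}, produces a vector that is almost the indicator of a set
of prescribed density, while keeping an absolute bound on fourth moments in the
opposite case.

\section{Proof of Theorem~\ref{thm:main}}

We first collect some definitions and the two hardness results that we use. A
\emph{cubic form} is a function
\[
  F(y)=\sum_{i,j,k=1}^m c_{ijk}\,y_iy_jy_k,\qquad y\in\{\pm1\}^m,
\]
where the array $c$ is symmetric, vanishes when two indices coincide, and has
$\sum|c_{ijk}|=1$. Thus $(1+F(y))/2$ is the weight of the equations satisfied by $y$ in
an instance of Max-3XOR. The \emph{weight} of the variable $i$ is $\sum_{j,k}|c_{ijk}|$.
We call $F$ \emph{regular} if all weights are at most $2/\sqrt m$, and \emph{sound} if it
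is regular and $\max F\le1/10$.

Any cubic form $F_0$ in $m_0$ variables can be made regular. Let
$k=\lceil\sqrt{m_0}\rceil$, let $\Gamma$ consist of the $k$ heaviest variables, and
replace each variable in $\Gamma$ by the average of $k$ new ones. The resulting form $F$
has $m=m_0-k+k^2\le2k^2$ variables, each of weight at most $1/k\le2/\sqrt m$. By
multilinearity,
\begin{equation}\label{eq:reg}
  \max F=\max F_0,\qquad F(y^\Gamma)=F_0(y),
\end{equation}
where $y^\Gamma$ repeats $k$ times each coordinate of $y$ that lies in $\Gamma$.

The \emph{psd rank} of a nonnegative array $(s_{ab})$ is the least $r$ such that
$s_{ab}=\tr(X_aY_b)$ for some positive semidefinite $r\times r$ matrices $X_a,Y_b$. It
is subadditive under sums and under concatenation of rows. We use the factorization
theorem \cite{GPT}: if the points $z_a$ lie in a set with a lift of size $r$, and the
affine functions $\ell_b$ are nonnegative on this set, then $(\ell_b(z_a))$ has psd rank
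at most $r+1$.

\begin{prop}\label{prop:xor}
Fix $\gamma\in(0,1/10]$.
\begin{enumerate}[(i)]
\item \textup{(Kothari and Lin \cite{KL}.)} The array $(1-\gamma-F(y))$, indexed by the
cubic forms $F$ in $m$ variables with $\max F\le\gamma$ and by $y\in\{\pm1\}^m$, has psd
rank at least $\exp(m^{1-o(1)})$.
\item \textup{(H\aa stad \cite{Has}, Moshkovitz and Raz \cite{MR}.)} Under ETH, no
algorithm distinguishes rational cubic forms with $\max F\ge1-\gamma$ from those with
$\max F\le\gamma$ in time $\exp(O(m^{0.95}))$ times a polynomial in the input length.
\end{enumerate}
\end{prop}

Kothari and Lin prove that a semidefinite relaxation of Max-3XOR that beats the random
assignment by a fixed constant has size $\exp(\widetilde\Omega(m))$. Part (i) is the
standard reformulation in terms of psd rank \cite{LRS}. Indeed, a factorization of size
$r$ gives a relaxation of size $r+O(m^3)$ that certifies $F\le1-\gamma$ whenever
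$\max F\le\gamma$, and $F\le1$ always. Part (ii) follows from the almost linear
reduction of \cite{MR} and the sparsification lemma \cite{IPZ}.

Call a unit vector $f\in\R^n$ \emph{$(\delta,\eta)$-flat} if
$\|f-\mathbf 1_S/\sqrt{|S|}\|_2\le\eta$ for some set $S$ with
$\big||S|-\delta n\big|\le\eta\delta n$. The following reduction is proved in
Section~\ref{sec:constr}.

\begin{prop}\label{prop:constr}
Fix $\delta\in(0,1/2)$ and $\eta\in(0,1)$. There is $C>0$ with the following property.
For all large $m$ there are an integer $n$ with $m\le n\le\exp(O(m^{0.9}\log m))$ and
$(\delta,\eta)$-flat vectors $f_y\in\R^n$, $y\in\{\pm1\}^m$, such that every cubic form
$F$ in $m$ variables has associated $n\times n$ matrices $A_F=B_FB_F^\top$ and $D_F$
satisfying:
\begin{enumerate}[(a)]
\item $\|A_F\|=1$ and $B_F$ has at most $\sqrt n$ columns. If $F$ is rational, then $A_F$
is rational and computable in time polynomial in $n$ and the length of $F$.
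\item $I-A_F\preceq D_F$, and $f_y^\top D_Ff_y=C(1-F(y))+\eta/2$ for all $y$.
\item If $F$ is sound, then $\|B_Fv\|_4^4\le4/n$ for all unit vectors $v$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After decreasing $\eps$, we may assume that $(2-\eps)\tau^2$ is rational. Take $\beta_0$
from Lemma~\ref{lem:upper} and $\eta,\kappa$ from Lemma~\ref{lem:lower}, both in
Section~\ref{sec:tails}. Choose $\delta\in(0,1/2)$ so that $\beta=\kappa\delta$ is
rational and at most $\eps\beta_0/2$. Apply Proposition~\ref{prop:constr}, and put
\[
  x=\lceil\beta n\rceil,\qquad \gamma=\min\Big(\frac1{10},\frac{\eta}{2C}\Big).
\]

For large $m$, Lemma~\ref{lem:upper} and (c) show that $A_F$ satisfies \eqref{eq:small}
for every sound $F$. Suppose that the conclusion of the theorem fails. Then for all
large $m$ and all sound $F$, the matrix $A_F$ belongs to
\[
  \mathcal K=\big\{A:\ 0\preceq A\preceq I,\ \tr A\le\sqrt n,\
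  U(A,x)\le(2-\eps)\tau^2x\big\}.
\]
On the other hand, since $U$ is a deviation bound, Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:valid}
  \ell_y(A):=1-\eta-f_y^\top Af_y>0\qquad\text{for all }A\in\mathcal K\text{ and all }y.
\end{equation}

Consider case (i) of Assumption~\ref{h:tract}, and let $r$ be the size of the lift. Then
$\mathcal K$ has a lift of size $r+n+1$. By (b),
\[
  C\big(1-\gamma-F(y)\big)
  =\ell_y(A_F)+f_y^\top(D_F-I+A_F)f_y+\Big(\frac\eta2-C\gamma\Big).
\]
View the three terms on the right as arrays indexed by sound $F$ and by $y$. The first
has psd rank at most $r+n+2$, by \eqref{eq:valid} and the factorization theorem. The
second has psd rank at most $n$, because $D_F-I+A_F\succeq0$. The third is a nonnegative
constant. Hence the left side has psd rank at most $r+2n+3$.

Now take the array of Proposition~\ref{prop:xor}(i) in $m_0$ variables, and group its
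rows according to the set $\Gamma$. There are at most $m_0^{\lceil\sqrt{m_0}\rceil}$
groups, and by \eqref{eq:reg} each is a subarray of the array just considered. Since
$m=O(m_0)$, the psd rank of the whole array is at most
\[
  m_0^{\lceil\sqrt{m_0}\rceil}(r+2n+3)\le\exp\big(O(m_0^{0.99}\log^2m_0)\big).
\]
This contradicts Proposition~\ref{prop:xor}(i).

Consider case (ii). Given a rational cubic form $F_0$, compute its regularization $F$,
then $A_F$, then $U(A_F,x)$. This takes time $\exp(O(m_0^{0.9}\log m_0))$ times a
polynomial in the input length, and it decides whether $A_F\in\mathcal K$. If
$\max F_0\le\gamma$, then $F$ is sound and $A_F\in\mathcal K$. If
$\max F_0\ge1-\gamma$, then (b) gives $f_y^\top A_Ff_y\ge1-C\gamma-\eta/2\ge1-\eta$ for
some $y$, so $A_F\notin\mathcal K$ by \eqref{eq:valid}. This contradicts
Proposition~\ref{prop:xor}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bern}]
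Let $\mu$ be the mixture of $N(0,K^2/2)$, with a small weight $\alpha>0$, and of the
uniform law on $\{\pm b\}$, where $b\in(0,K)$ is chosen so that the variance is
$\sigma^2$. For $p\ge2$, its moment of order $2p$ is at most
\[
  \alpha\,(2p-1)!!\,2^{-p}K^{2p}+b^{2p}
  \le\tfrac12\,p!\,K^{2(p-1)}\big(\alpha K^2+b^4/K^2\big).
\]
As $\alpha\to0$, the last factor tends to $\sigma^4/K^2<\sigma^2$. So $\mu$ satisfies
Assumption~\ref{h:bern} for small $\alpha$. Letting $s\to\infty$ in the definition of
$\tau$ gives $\tau^2\ge K^2/2$. By Proposition~\ref{prop:bellec}, every vector satisfying
Assumption~\ref{h:bern} then satisfies \eqref{eq:zeta}. It remains to apply
Theorem~\ref{thm:main} to $\mu$.
\end{proof}

\section{Technical lemmas: construction of the matrices}\label{sec:constr}

All matrices in this section are real, but in the two lemmas we also test them on
complex vectors. We write $R[\phi]=\ip{\phi,R\phi}$. Set
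\[
  t=\lceil m^{0.9}\rceil,\qquad \Omega=[m]\times\{\pm1\},\qquad
  \phi_y=m^{-1/2}\sum_{i=1}^m e_{(i,y_i)}\in\R^\Omega,
\]
and let $\chi_t=\PP(\mathrm{Bin}(t,1/2)<t/4)$, which tends to $0$. The first lemma adapts
a test of Chen and Drucker \cite{CD} to assignments that violate a small fraction of the
equations.

\begin{lemma}\label{lem:many}
For large $m$ and every cubic form $F$, there are symmetric matrices $R,\widetilde R$ on
$\mathcal V=(\R^\Omega)^{\otimes t}$ such that $0\preceq R\preceq2I$,
$R\preceq\widetilde R$, and
\[
  \widetilde R[\phi_y^{\otimes t}]=\chi_t+4000(1-F(y))\qquad\text{for all }y.
\]
If $F$ is sound, then $R[\phi_1\otimes\dots\otimes\phi_t]\ge1/10$ for all complex unit
vectors $\phi_1,\dots,\phi_t$.
\end{lemma}

\begin{proof}
In $\R^\Omega$, let $P$ be the orthogonal projection onto the constant functions. Let $Q$
be the orthogonal projection onto the functions of $(i,b)$ that depend only on $i$ and
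have sum zero. Their copies $P_j,Q_j$ acting on the $j$th factor of $\mathcal V$ all
commute. Let $R_1$ be the joint spectral projection for the condition
\[
  \sum\nolimits_jQ_j\ge1\quad\text{or}\quad\sum\nolimits_jP_j<t/4 .
\]
Define nonnegative functions on $\Omega^3$ and $\Omega^t$ by
\begin{align*}
  \psi\big((i,b),(i',b'),(i'',b'')\big)&=m^3\big(|c_{ii'i''}|-c_{ii'i''}\,bb'b''\big),\\
  Z(o_1,\dots,o_t)&=\sum_{j,k,l\text{ distinct}}\psi(o_j,o_k,o_l).
\end{align*}
Regard $Z$ as a diagonal matrix on $\mathcal V$, let $R_2$ be the diagonal projection
$\mathbf 1\{Z\ge t^3/4000\}$, and set
\[
  R=R_1+R_2,\qquad \widetilde R=R_1+\frac{4000\,Z}{t(t-1)(t-2)} .
\]
We have $Q\phi_y=0$, $\|P\phi_y\|_2^2=1/2$ and
$Z[\phi_y^{\otimes t}]=t(t-1)(t-2)(1-F(y))$. This proves the first assertion.

Now let $F$ be sound. As $F$ is odd and multilinear, $|F|\le1/10$ on $[-1,1]^m$. By
polarization, the trilinear form with coefficients $c$ satisfies
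\begin{equation}\label{eq:polar}
  |c(z,z',z'')|\le\tfrac{27}6\cdot\tfrac1{10}\le\tfrac12
  \qquad\text{for }z,z',z''\in[-1,1]^m.
\end{equation}
Let $\phi=\phi_1\otimes\dots\otimes\phi_t$. We may assume that $R_1[\phi]<1/10$. Put
$p_j=\|P\phi_j\|_2^2$ and $q_j=\|Q\phi_j\|_2^2$. The matrix $I-R_1$ is bounded above both
by $\prod_j(I-Q_j)$ and by $\frac4t\sum_jP_j$, so
\[
  \sum\nolimits_jq_j\le\log(10/9)\le0.11,\qquad\sum\nolimits_jp_j\ge t/5 .
\]

Let $o_j=(i_j,b_j)$ be independent with laws $|\phi_j|^2$, so that
$R_2[\phi]=\PP(Z\ge t^3/4000)$. The projection $P+Q$ averages over $b$ for each $i$.
Therefore
\[
  \PP(i_j=i)\ge\big\|((P+Q)\phi_j)(i,\cdot)\big\|_2^2
  \ge\frac{p_j}{2m}-\big\|(Q\phi_j)(i,\cdot)\big\|_2^2 .
\]
Let $o_j'$ take the value $(i,b)$ with probability
$\frac{p_j}{2m}\PP(b_j=b\mid i_j=i)$, and a dummy value $*$ otherwise. Undefined
conditional laws are chosen arbitrarily. By the last display, a maximal coupling gives
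$\PP(o_j'\notin\{o_j,*\})\le q_j$. Take these couplings to be independent, set $\psi=0$
when an argument is $*$, and let $Z'=Z(o_1',\dots,o_t')$. Since $\psi\ge0$, we have
$Z\ge Z'$ with probability at least $0.89$.

Put $z_j(i)=\E[b_j\mid i_j=i]$. By \eqref{eq:polar},
\[
  \E Z'=\sum_{j,k,l\text{ distinct}}\frac{p_jp_kp_l}8\big(1-c(z_j,z_k,z_l)\big)
  \ge\frac{(t/5)^3-3t^2}{16}\ge\frac{t^3}{2000}-t^2 .
\]
For the variance, consider two triples $(j,k,l)$ with $s\in\{1,2,3\}$ common elements.
There are $O(t^{6-s})$ such pairs. We have $\psi\le2m^3|c|$, and each $o'_j$ has first
coordinate $i$ with probability at most $1/m$. So the expected product of the two
corresponding terms of $Z'$ is at most
\[
  4m^s\sum_{\mathbf i\in[m]^s}\Big(\sum_{\mathbf i'\in[m]^{3-s}}
  |c_{\mathbf i\mathbf i'}|\Big)^2\le8m^{s-1/2},
\]
by regularity. Terms with disjoint triples are independent. Hence
$\operatorname{Var}(Z')/t^6=O((m/t)^3m^{-1/2})=O(m^{-0.2})$, and Chebyshev's inequality
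gives $R_2[\phi]\ge0.89-o(1)$.
\end{proof}

The passage from $t$ factors to two is due to Harrow and Montanaro \cite{HM}. We repeat
their argument in order to keep track of the matrix inequalities.

\begin{lemma}\label{lem:two}
Let $\ell\ge1$ be an integer, $d=(2m)^{t\ell}$ and $u_y=\phi_y^{\otimes t\ell}\in\R^d$.
For large $m$ and every cubic form $F$, there are symmetric matrices $L,G$ on
$\R^d\otimes\R^d$ such that $0\preceq L\preceq I$, $I-L\preceq G$, and
\[
  G[u_y\otimes u_y]=\ell\big(\chi_t+4000(1-F(y))\big)\qquad\text{for all }y.
\]
If $F$ is sound, then for all positive semidefinite $\rho,\rho'$,
\begin{equation}\label{eq:sep}
  \tr\big(L(\rho\otimes\rho')\big)\le(1-10^{-6})^\ell\,\tr\rho\,\tr\rho' .
\end{equation}
\end{lemma}

\begin{proof}
On $\mathcal V\otimes\mathcal V$, let $\Pi=\prod_{j\le t}\frac12(I+\mathsf S_j)$, where
$\mathsf S_j$ exchanges the $j$th factors of the two copies of $\mathcal V$. Put
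\[
  M=\tfrac12\Pi+\tfrac12(I-R/2)\otimes I,\qquad L=M^{\otimes\ell},\qquad
  G=\sum_{k=1}^\ell\big(I-\Pi+\widetilde R\otimes I\big)_k .
\]
Here $\R^d=\mathcal V^{\otimes\ell}$, and the $k$th copy of an operator acts on the $k$th
factors of the two copies of $\R^d$. Then $0\preceq M\preceq I$ and
$I-L\preceq\sum_k(I-M)_k\preceq G$. The formula for $G[u_y\otimes u_y]$ holds because
$\Pi$ fixes $\phi_y^{\otimes t}\otimes\phi_y^{\otimes t}$.

Let $F$ be sound and let $a,b$ be complex unit vectors. Let $1-\theta$ be the maximum of
$|\ip{a,\phi}|^2$ over unit vectors $\phi=\phi_1\otimes\dots\otimes\phi_t$. Theorem 1 of
\cite{HM} states that $\Pi[a\otimes a]\le1-11\theta/512$. Lemma 2 of \cite{HM} states
that $\Pi[a\otimes b]=2^{-t}\sum_{J\subset[t]}\tr(a_Jb_J)$, where $a_J,b_J$ are the
partial traces of $aa^*,bb^*$ over the factors outside $J$. It follows that
\[
  \Pi[a\otimes b]\le\tfrac12\big(\Pi[a\otimes a]+\Pi[b\otimes b]\big)\le1-\theta/100 .
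\]
For a maximizing $\phi$, the matrix $aa^*-\phi\phi^*$ has rank at most two and extreme
eigenvalues $\pm\sqrt\theta$. So Lemma~\ref{lem:many} gives
$(R/2)[a]\ge1/20-\sqrt\theta$. Thus
\[
  1-M[a\otimes b]\ge\tfrac12\max\big(\theta/100,\ 1/20-\sqrt\theta\big)\ge10^{-6},
\]
which gives \eqref{eq:sep} for $\ell=1$ and all complex $\rho,\rho'\succeq0$.

Each $\frac12(I+\mathsf S_j)$ is a positive multiple of the average of $vv^*\otimes vv^*$
over the complex unit sphere. Hence $M=\sum_iX_i\otimes Y_i$ for some complex
$X_i,Y_i\succeq0$. Let $\rho_i$ and $\rho_i'$ be the partial traces of
$(X_i\otimes I)\rho$ and $(Y_i\otimes I)\rho'$ over the first factor $\mathcal V$. They
are positive semidefinite, and
\[
  \tr\big(M^{\otimes\ell}(\rho\otimes\rho')\big)
  =\sum_i\tr\big(M^{\otimes(\ell-1)}(\rho_i\otimes\rho_i')\big).
\]
The case $\ell=1$ gives $\sum_i\tr\rho_i\tr\rho_i'\le(1-10^{-6})\tr\rho\tr\rho'$. So
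\eqref{eq:sep} follows by induction.
\end{proof}

We now turn tensor powers of $u_y$ into indicators. The fourth moments will be
controlled through contractions, as in the fourth moment theorem of Nualart and Peccati
\cite{NP}.

\begin{proof}[Proof of Proposition~\ref{prop:constr}]
An integer $N$ depending only on $\delta$ and $\eta$ is chosen below. Fix $\ell$ with
$(1-10^{-6})^\ell\le10^{-2N}$, and take $d,u_y,L,G$ from Lemma~\ref{lem:two}.

\emph{The matrices.} Let $h\in\R^d$ have $4$-wise independent coordinates, equal to $0$
with probability $1/2$, to each of $\pm1$ with probability $1/6$, and to each of $\pm2$
with probability $1/12$. Its mixed moments of order at most $4$ are those of a standard
Gaussian vector. Such an $h$ can be defined on a uniform sample space of size between
$d^8$ and $(6d^2)^4$: evaluate random polynomials of degree at most $3$ at $d$ points of a
field of characteristic $2$ and of a field of characteristic $3$, and reduce the values
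to $4\cdot3$ equally likely symbols. Let $h_1,\dots,h_N$ be independent copies of $h$ on
the product space, which we identify with $[n]$. Then $n\ge(1+d)^{2N}$ and
$\log n=O(t\log m)$.

For $J\subset[N]$ let $h_J=\bigotimes_{j\in J}h_j$, with $h_\emptyset=1$. The map
\[
  H:\bigoplus_{J\subset[N]}(\R^d)^{\otimes J}\to\R^n,\qquad
  (H\Psi)(\omega)=n^{-1/2}\sum_J\ip{\Psi_J,h_J(\omega)},
\]
is an isometry from a space of dimension $(1+d)^N\le\sqrt n$. For
$J=\{j_1<\dots<j_k\}$ define
\[
  W_J=L_{j_{k-1}j_k}\cdots L_{j_2j_3}L_{j_1j_2},\qquad
  G_J=G_{j_1j_2}+\dots+G_{j_{k-1}j_k},
\]
where the subscripts indicate the two factors acted upon. If $k\le1$, then $W_J=I$ and
$G_J=0$. Put $W=\bigoplus_JW_J$ and $B_F=HW^\top$. Since $\|W\|=1$, we have $\|A_F\|=1$.
The matrices $R$, $L$, $W$ and $\sqrt nH$ are rational and explicit, so (a) holds.

\emph{The flat vectors.} Let $g$ be standard Gaussian and let $z>0$ satisfy
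$\PP(g>z)=\delta$. Let $\alpha_k$ be the coefficients of the unit vector
$\delta^{-1/2}\mathbf 1\{g>z\}$ in the orthonormal Hermite basis
$\mathrm{He}_k(g)/\sqrt{k!}$. Note that $\alpha_2>0$. Choose $k_0\ge2$ such that
$\alpha=(\sum_{k\le k_0}\alpha_k^2)^{1/2}>1-\eta^2/2$. For $N\ge k_0$, put
$w_J=\alpha^{-1}\alpha_{|J|}\binom N{|J|}^{-1/2}$ if $|J|\le k_0$, and $w_J=0$ otherwise.
Define the unit vector
\[
  f_y=H\big((w_Ju_y^{\otimes J})_J\big).
\]
In terms of $X_j=\ip{u_y,h_j}$,
\[
  \sqrt n\,f_y=\alpha^{-1}\sum_{k\le k_0}\alpha_kV_k,\qquad
  V_k=\binom Nk^{-1/2}\sum_{|J|=k}\prod_{j\in J}X_j .
\]
The $X_j$ are i.i.d.\ with $\E X_j=0$, $\E X_j^2=1$ and $\E X_j^4=3$.

Let $N\to\infty$ along any sequence of laws with these three moments. The power sums
$\sum_j(X_j/\sqrt N)^k$ converge in law to $g$ for $k=1$, to $1$ for $k=2$, and to $0$
for $k\ge3$. Newton's identities then become the Hermite recursion, so
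$(V_k)_{k\le k_0}$ converges in law to $(\mathrm{He}_k(g)/\sqrt{k!})_{k\le k_0}$, as in
\cite{RuV}. Let $S=\{V_1>z\}$. Since $\E V_k^2=1$, uniform integrability gives
\[
  \frac{|S|}n=\PP(S)\to\delta,\qquad
  \Big\langle f_y,\frac{\mathbf 1_S}{\sqrt{|S|}}\Big\rangle
  =\frac{\sum_{k\le k_0}\alpha_k\E[V_k\mathbf 1_S]}{\alpha\sqrt{\PP(S)}}\to\alpha .
\]
As the sequence of laws was arbitrary, the convergence is uniform in the law of $X_1$.
We can therefore fix $N=N(\delta,\eta)$ so that $f_y$ is $(\delta,\eta)$-flat for all
$\ell$, $m$ and $y$.

\emph{Proof of (b).} Let $v\in(\R^d)^{\otimes J}$ be a unit vector, and let $e$ run over
the pairs of consecutive elements of $J$. By telescoping and
$(I-L)^2\preceq I-L\preceq G$,
\[
  1-\|W_Jv\|_2^2\le2\|v-W_Jv\|_2\le2\sum_e\|(I-L_e)v\|_2
  \le2\sum_e\sqrt{G_e[v]}\le\frac\eta4+\frac{4N}\eta G_J[v].
\]
Since $I-A_F=I-HH^\top+H(I-W^\top W)H^\top$, we obtain $I-A_F\preceq D_F$ for
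\[
  D_F=I-HH^\top+\frac{4N}\eta H\Big(\bigoplus_JG_J\Big)H^\top+\eta'I
\]
and any $\eta'\ge\eta/4$. By Lemma~\ref{lem:two},
\[
  f_y^\top D_Ff_y=C_1\big(\chi_t+4000(1-F(y))\big)+\eta',\qquad
  C_1=\frac{4N\ell}\eta\sum_{J\ne\emptyset}w_J^2(|J|-1)>0 .
\]
The constant $C_1$ does not depend on $m$. Take $C=4000C_1$ and
$\eta'=\eta/2-C_1\chi_t$, which is at least $\eta/4$ for large $m$.

\emph{Proof of (c).} Let $F$ be sound, let $v=(v_J)$ be a unit vector, and put
$\Psi=W^\top v$. Split a set $J$ into two nonempty parts, and let $a,b$ be unit tensors
on these parts. We claim that
\begin{equation}\label{eq:flatten}
  |\ip{\Psi_J,a\otimes b}|\le\|W_J(a\otimes b)\|_2\le10^{-N}.
\end{equation}
Apply the factors of $W_J$ in order, and let $L_e$ be the first one whose two indices lie
in different parts. The earlier factors map $a\otimes b$ to a product $a'\otimes b'$ with
$\|a'\|_2,\|b'\|_2\le1$. Next,
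$\|L_e(a'\otimes b')\|_2^2=\tr(L^2(\rho\otimes\rho'))$, where $\rho,\rho'$ are partial
traces of $a'a'^\top$ and $b'b'^\top$ in some order. This is at most $10^{-2N}$, by
\eqref{eq:sep} and $L^2\preceq L$. The later factors are contractions, so
\eqref{eq:flatten} holds. In other words, $\Psi_J$ has operator norm at most $10^{-N}$
when viewed as a matrix across any such split.

We expand
\[
  n\|B_Fv\|_4^4=\E\Big(\sum_J\ip{\Psi_J,h_J}\Big)^4
\]
by Wick's formula, which applies because the degree in each $h_j$ is at most $4$. A term
is specified by choosing, for each $j\in[N]$, one of the $10$ partial matchings of
$\{1,2,3,4\}$. Let $J_i$ be the set of $j$ whose matching covers the vertex $i$. The
value of the term is the contraction of $\Psi_{J_1},\dots,\Psi_{J_4}$ along all the
chosen edges.

If no vertex has two distinct neighbors, then all edges lie in one of the three perfect
matchings, and the value has the form $\|\Psi_J\|_2^2\|\Psi_{J'}\|_2^2$. These terms sum
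to at most $3\|\Psi\|_2^4\le3$.

Otherwise, say that $1$ is adjacent to $2$ and to another vertex. By \eqref{eq:flatten},
the contraction of $\Psi_{J_1}$ with $\Psi_{J_2}$ along their common edges has Euclidean
norm at most $10^{-N}$. The contraction of $\Psi_{J_3}$ with $\Psi_{J_4}$ has norm at
most $1$. The term is the inner product of these two tensors, so it is at most
$10^{-N}$. There are at most $10^N$ terms, and hence $n\|B_Fv\|_4^4\le4$.
\end{proof}

\section{Technical lemmas: bounds on tail probabilities}\label{sec:tails}

In both lemmas, $\mu$ and $\eps\in(0,1)$ are fixed. The first shows that small fourth
moments give Gaussian behavior. Its proof combines a Chernoff bound with a net.

\begin{lemma}\label{lem:upper}
There is $\beta_0\in(0,1)$ such that the following holds for all large $n$. Let $B$ have
$n$ rows and at most $\sqrt n$ columns, with $\|B\|\le1$ and $\|Bv\|_4^4\le4/n$ for all
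unit $v$. Let $\zeta$ have independent centered coordinates satisfying \eqref{eq:zeta}.
Then
\[
  \PP\big(\|B^\top\zeta\|_2^2>(2+\eps)\sigma^2x\big)\le e^{-x}
  \qquad\text{for }n^{2/3}\le x\le\beta_0n .
\]
\end{lemma}

\begin{proof}
With $C_0=2e^8$, we have
\[
  \log\E e^{s\zeta_i}\le\sigma^2s^2/2+C_0\tau^3|s|^3\qquad\text{for all }s.
\]
For $\tau|s|\ge1$ this is immediate from \eqref{eq:zeta}. For $\tau|s|\le1$ it follows
from Taylor's formula, since
$\frac16\E|\zeta_i|^3e^{|\zeta_i|/\tau}\le\tau^3\E e^{2|\zeta_i|/\tau}\le C_0\tau^3$.

For a unit vector $v$ we have $\|Bv\|_3^3\le\|Bv\|_2\|Bv\|_4^2\le2/\sqrt n$. Let
$w=\sigma\sqrt{(2+\eps/2)x}$. The Chernoff bound with parameter $w/\sigma^2$ gives
\[
  \PP(\ip{Bv,\zeta}>w)
  \le\exp\Big(-\Big(1+\frac\eps4\Big)x
  +\frac{2C_0\tau^3(3x)^{3/2}}{\sigma^3\sqrt n}\Big)\le e^{-(1+\eps/8)x},
\]
provided that $\beta_0$ is small enough. Define $\eps'\in(0,1)$ by
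$(1-\eps')^2(2+\eps)=2+\eps/2$. The unit sphere has an $\eps'$-net with at most
$(3/\eps')^{\sqrt n}$ points, and this number is at most $e^{\eps x/8}$ for large $n$.
The maximum of $\ip{Bv,\zeta}$ over the net is at least $(1-\eps')\|B^\top\zeta\|_2$. A
union bound finishes the proof.
\end{proof}

The second lemma shows that one flat direction is enough to produce deviations of size
$2\tau^2x$. It is proved by an exponential change of measure.

\begin{lemma}\label{lem:lower}
There are $\eta\in(0,1/3)$ and $\kappa>0$ such that the following holds for each fixed
$\delta\in(0,1/2)$ and all large $n$. Let $0\preceq A\preceq I$ and $\tr A\le\sqrt n$,
and assume that $f^\top Af\ge1-\eta$ for some $(\delta,\eta)$-flat vector $f$. If the
$\xi_i$ are i.i.d.\ with law $\mu$ and $x=\lceil\kappa\delta n\rceil$, then
\[
  \PP\big(\Delta_A>(2-\eps)\tau^2x\big)>e^{-x}.
\]
\end{lemma}

\begin{proof}
Let $\tau_1^2=(1-\eps/4)\tau^2$, and choose $s\ne0$ with $\Lambda(s)\ge\tau_1^2s^2/2$.
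Put $a=\Lambda'(s)$ and $\kappa_0=sa-\Lambda(s)$, which is positive by strict convexity
of $\Lambda$. Then $\kappa_0\le sa-\tau_1^2s^2/2\le a^2/(2\tau_1^2)$, that is,
$a^2\ge(2-\eps/2)\tau^2\kappa_0$. Set $\kappa=(1+2\eta)\kappa_0$, with $\eta$ so small
that
\begin{equation}\label{eq:eta}
  (1-3\eta)^2(1-\eta)\,a^2>(2-\eps)\tau^2\kappa .
\end{equation}

Let $S$ be the set in the definition of flatness. Since $\|Af\|_2\le1$, we have
$\ip{Af,\mathbf 1_S}\ge(1-2\eta)\sqrt{|S|}$. Let $\widetilde\PP$ have density $e^Y$ with
respect to $\PP$, where $Y=\sum_{i\in S}(s\xi_i-\Lambda(s))$. Under $\widetilde\PP$, the
variable $\ip{Af,\xi}$ has mean $a\ip{Af,\mathbf 1_S}$ and variance at most
$\max(\sigma^2,\Lambda''(s))$, while $Y$ has mean $\kappa_0|S|$ and variance $O(n)$. By
Chebyshev's inequality, the event
\[
  \mathcal E=\Big\{|\ip{Af,\xi}|\ge(1-3\eta)|a|\sqrt{|S|},\quad
  Y\le(1+\tfrac32\eta)\kappa_0\delta n\Big\}
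\]
has $\widetilde\PP$-probability at least $1/2$ for large $n$. Hence
\[
  \PP(\mathcal E)\ge\tfrac12\exp\big(-(1+\tfrac32\eta)\kappa_0\delta n\big)>e^{-x}.
\]
By the Cauchy--Schwarz inequality,
$\ip{Af,\xi}^2\le(f^\top Af)(\xi^\top A\xi)\le\xi^\top A\xi$. So on $\mathcal E$,
\[
  \Delta_A\ge(1-3\eta)^2(1-\eta)\,a^2\delta n-\sigma^2\sqrt n,
\]
which exceeds $(2-\eps)\tau^2x$ for large $n$ by \eqref{eq:eta}.
\end{proof}

\end{document}
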